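# Adaptive and Universal Acceleration for Variational Inequalities with Unknown Curl

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth monotone variational inequality can be solved at rate $1/T$, and at rate $1/T^2$ if its operator is a gradient. Existing universal algorithms are designed for one of these two cases. We give one algorithm that is optimal in both cases and between them. Given only the diameter $R$ of the domain and $T$ noisy evaluations of the operator, it has expected error
$$O\left(\frac{\beta R^2}{T^2}+\frac{\sqrt{\beta\delta}\,R^2}{T}+\frac{GR}{\sqrt T}+\frac{\sigma R}{T^{1-1/p}}\right).$$
Here $\beta$ and $G$ measure the smooth and non-smooth variation of the operator, $\delta$ bounds its curl, and $\sigma^p$ bounds the $p$-th moment of the noise. The algorithm knows none of $\beta,G,\delta,\sigma,p,T$, and it loses no logarithmic factor. The bound follows from a guarantee that holds for every bounded operator. We also show that no randomized algorithm can improve any of the four terms, even if it knows all of the parameters.

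## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^d$ be a convex set of diameter at most $R$. The variational inequality for an operator $F:\mathcal X\to\mathbb R^d$ asks for a point $x^*\in\mathcal X$ with
$$\langle F(x^*),x^*-x\rangle\le0\qquad\forall x\in\mathcal X .$$
Its difficulty depends on how much $F$ rotates. If $F$ is monotone and $\beta$-Lipschitz, the optimal error after $T$ evaluations is of order $\beta R^2/T$ [17, 22]. If $F$ is also a gradient, it is of order $\beta R^2/T^2$ [21]. Many operators in learning lie between these cases, including those of nearly potential games and of min-max problems with weakly interacting players.

Azizian et al. [1] showed that some acceleration survives a small rotation. Their guarantees are local, and their momentum is tuned to the spectrum of the Jacobian. Global guarantees are known if the gradient part of $F$ has its own oracle [6], or if $F$ comes from a saddle point problem with exact gradients [26]. These methods are tuned to the smoothness and to the size of the rotation.

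Universal algorithms avoid tuning, but they form two separate families. Those for convex minimization accelerate and require $F$ to be a gradient [7, 12, 13]. Those for variational inequalities allow every monotone operator and do not accelerate [2, 5, 8]. This leaves the following question.

> Can one algorithm, given only noisy evaluations of $F$, obtain all of the acceleration that $F$ permits?

In this work we show that it can. We start from the idea of Ene and Nguyen [8], who set step sizes from differences of operator values and offset the resulting loss against the movement of the iterates. In the smooth case, their bound involves neither the norm of $F$ nor an initial step size. It therefore shrinks at the right speed when the domain is replaced by a small ball. On a small ball the rotation does little harm, and the method can be accelerated. We combine such local runs into a global solution, and we find the right radius at constant-factor cost.

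Table 1 compares the guarantees. In the noiseless term, we improve on the adaptive algorithms for variational inequalities by a factor of $\min\{T,\sqrt{\beta/\delta}\}$. To our knowledge, no earlier algorithm adapts to $\delta$.

| Reference | Error, up to constants | Operators and oracle | Tuned to |
|---|---|---|---|
| **Cor. 3.2** | $\frac{\beta R^2}{T^2}+\frac{\sqrt{\beta\delta}R^2}{T}+\frac{\sigma R}{\sqrt T}$ | monotone, noisy | $R$ |
| **Thm. 3.3** (lower bound) | $\frac{\beta R^2}{T^2}+\frac{\sqrt{\beta\delta}R^2}{T}$ | monotone, exact | anything |
| [5, 8] | $\frac{\beta R^2}{T}+\frac{\sigma R}{\sqrt T}$ | monotone, noisy | $R$ |
| [12, 13] | $\frac{\beta R^2}{T^2}+\frac{\sigma R}{\sqrt T}$ | gradients only, noisy | $R$ |
| [26] | $\frac{\beta R^2}{T^2}+\frac{\sqrt{\beta\delta}R^2}{T}$, up to logarithms | saddle point problems, exact | $R,\beta,\delta$ |
| [6] | $\frac{\beta R^2}{T^2}+\frac{\delta R^2}{T}+\frac{\sigma R}{\sqrt T}$ | $F=\nabla f+H$, separate noisy oracles for $\nabla f$ and $H$ | $R,\beta,\delta,\sigma$ |

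*Table 1: Guarantees for $\beta$-Lipschitz operators with curl at most $\delta\le\beta$ and noise variance $\sigma^2$. Section 2 defines the curl and relates it to each setting.*

## 2 Preliminaries

**Variational inequalities:** Throughout, $\mathcal X$ is non-empty, compact and convex, and $R>0$ is a known upper bound on its Euclidean diameter. The operator $F$ is bounded and measurable. It is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathcal X$. For $c\in\mathcal X$, let $B(c,r)=\{x\in\mathcal X:\|x-c\|\le r\}$.

**Two moduli:** The *modulus of continuity* is $\omega(s)=\sup\{\|F(x)-F(y)\|:\|x-y\|\le s\}$. Subdividing a segment gives $\omega(js)\le j\,\omega(s)$ for integers $j\ge1$. Hence, for every $s>0$,
$$\|F(x)-F(y)\|\le\frac{\omega(s)}{s}\|x-y\|+\omega(s).\tag{1}$$

The *curl modulus* $\kappa(r)$ is the least $\kappa\ge0$ such that, for every $c\in\mathcal X$ and every closed polygon $y_0,y_1,\dots,y_l=y_0$ in $B(c,r)$,
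$$\sum_{i=0}^{l-1}\langle F(y_i),y_{i+1}-y_i\rangle\le\kappa\sum_{i=0}^{l-1}\|y_{i+1}-y_i\|.\tag{2}$$
The case $\kappa\equiv0$ is Rockafellar's cyclic monotonicity [23]. Both moduli are non-decreasing. We say that $F$ has *curl at most $\delta$* if $\kappa(r)\le\delta r$ for all $r>0$.

**Lemma 2.1.**

1. *Suppose that on each set $B(c,r)$, the operator $F$ is within distance $\zeta$ of a subgradient field of a convex function, which may depend on $c$. Then $\kappa(r)\le\zeta$. In particular, $\kappa\le\omega$.*
2. *Suppose that $F$ is monotone and continuously differentiable, and that its Jacobian satisfies $\frac12\|J-J^\top\|\le\delta$ everywhere. Then $F$ has curl at most $\delta$.*

*Proof.* A subgradient field $g$ of $f$ satisfies $\langle g(y_i),y_{i+1}-y_i\rangle\le f(y_{i+1})-f(y_i)$, and these bounds sum to zero. Applying Cauchy–Schwarz to $F-g$ gives the first claim. The constant field $g\equiv F(c)$ gives $\kappa\le\omega$.

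For the second claim, monotonicity bounds the left side of (2) by the line integral of $F$ around the polygon. This integral is the sum of the integrals around the triangles $(c,y_i,y_{i+1})$. By Stokes' theorem, each is at most $2\delta$ times the area of its triangle. That area is at most $\frac r2\|y_{i+1}-y_i\|$. ∎

**Special cases:** The first part of the lemma covers the settings of Table 1.

- In convex minimization, smooth or not, the curl is zero.
- If $F=\nabla f+H$ with $f$ convex and $H$ $\delta$-Lipschitz, compare $F$ with $\nabla f+H(c)$. The curl is at most $\delta$.
- Let $F=(\nabla_uf,-\nabla_vf)$ for a convex-concave $f(u,v)$ on a product set. Suppose that $\nabla_uf$ is $\delta$-Lipschitz in $v$ and $\nabla_vf$ is $\delta$-Lipschitz in $u$. Compare $F$ with the gradient of the convex function $f(u,c_v)-f(c_u,v)$. The curl is again at most $\delta$.

**Error function:** We use accuracy certificates [18]. A *certificate* $\pi$ is a finite list of points $x_i\in\mathcal X$ with positive weights $\pi_i$ that sum to one. Define
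$$h_\pi(y)=\sum_i\pi_i\langle F(x_i),x_i-y\rangle,\qquad\mathrm{Res}(\pi)=\Big[\max_{y\in\mathcal X}h_\pi(y)\Big]_+,\qquad\bar x_\pi=\sum_i\pi_ix_i .$$
The function $h_\pi$ is affine. If $F$ is monotone, then
$$\mathrm{Err}(\bar x_\pi):=\sup_{y\in\mathcal X}\langle F(y),\bar x_\pi-y\rangle\le\mathrm{Res}(\pi).$$
By convexity, $\mathrm{Res}(\pi)$ also bounds $f(\bar x_\pi)-\min f$ in convex minimization, and the duality gap of $\bar x_\pi$ in saddle point problems.

**Stochastic oracle:** A query $x\in\mathcal X$ returns $\widehat F(x)=F(x)+\xi$. Conditionally on the query and the past, we assume that $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^p\le\sigma^p$. The parameters $\sigma\ge0$ and $p\in(1,2]$ are unknown.

We use the Euclidean form of the von Bahr–Esseen inequality [11, 25]: martingale differences $d_i$ satisfy $\mathbb E\|\sum_id_i\|^p\le2\sum_i\mathbb E\|d_i\|^p$.

**Lemma 2.2.** *Let $\xi_i$ be the errors of a bounded number of oracle calls. Let the weights $\lambda_i\ge0$ and the points $y_i$ be determined before the $i$-th answer. Suppose that $\sum_i\lambda_i^p\le\Lambda^p$ always, and that all $y_i$ lie in a fixed set $K$ of diameter at most $D$. Then*
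$$\mathbb E\Big(\sum_i\lambda_i^2\|\xi_i\|^2\Big)^{1/2}\le\sigma\Lambda,\qquad\mathbb E\Big\|\sum_i\lambda_i\xi_i\Big\|^p\le2\sigma^p\Lambda^p,\qquad\mathbb E\sup_{y\in K}\Big|\sum_i\lambda_i\langle\xi_i,y_i-y\rangle\Big|\le4D\sigma\Lambda .$$

*Proof.* For the first bound, bound the $\ell_2$-norm by the $\ell_p$-norm and apply Jensen's inequality. The second is the von Bahr–Esseen inequality. For the third, fix $y'\in K$. The supremum is at most $|\sum_i\lambda_i\langle\xi_i,y_i-y'\rangle|+D\|\sum_i\lambda_i\xi_i\|$. By the same inequality, each term has expectation at most $2D\sigma\Lambda$. ∎

**Additional notation:** We write $\Pi$ for the projection onto $\mathcal X$, and $\nu(n)=\sigma R/n^{1-1/p}$. The letter $C$ denotes absolute constants. Ties in minimizations are broken by a fixed measurable rule. All bounds for a subroutine hold conditionally on the history at the time it is called.

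## 3 Algorithms and convergence guarantees

### 3.1 Algorithm for bounded domains

The method has three layers. Algorithm 1 works on one ball. Algorithm 2 combines local runs to reach a target accuracy, and it chooses the radius as it goes. Algorithm 3 chooses the targets.

---
**Algorithm 1.** $\mathrm{Local}(c,r,N)$.

Let $B=B(c,r)$, $x_0=z_0=c$, $\gamma_0=0$, $a_t=t^2$ and $A_t=\sum_{s=1}^ta_s$.

For $t=1,\dots,N$, compute:
$$\begin{aligned}
\tilde x_t&=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t,\qquad\tilde g_t=\widehat F(\tilde x_t)\\
u_t&=\arg\min_{u\in B}\Big\{a_t\langle\tilde g_t,u\rangle+\frac{\gamma_{t-1}}2\|u-z_{t-1}\|^2\Big\}\\
x_t&=(A_{t-1}x_{t-1}+a_tu_t)/A_t,\qquad g_t=\widehat F(x_t)\\
\gamma_t&=\frac1r\Big(\sum_{s=1}^ta_s^2\|g_s-\tilde g_s\|^2\Big)^{1/2}\\
z_t&=\arg\min_{u\in B}\Big\{a_t\langle g_t,u\rangle+\frac{\gamma_{t-1}}2\|u-z_{t-1}\|^2+\frac{\gamma_t-\gamma_{t-1}}2\|u-u_t\|^2\Big\}
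\end{aligned}$$

Return the certificate $\pi$ with points $x_1,\dots,x_N$ and weights $\pi_t=a_t/A_N$. Also return $\hat h(y)=\sum_t\pi_t\langle g_t,x_t-y\rangle$ and $\hat m=\sum_t\pi_tg_t$.

---
**Algorithm 2.** $\mathrm{Search}(\epsilon,n)$, where $\epsilon>0$ and $n$ is a power of two.

Start with any $c\in\mathcal X$ and with $N=1$. Repeat the following *trial of length $N$*.

1. Set $r=R\sqrt{N/n}$ and $(\pi,\hat h,\hat m)=\mathrm{Local}(c,r,N)$. *Accept* the trial if $\max_{y\in B(c,r)}\hat h(y)\le\epsilon$, and *reject* it otherwise.
2. If the trial is accepted:
   - Let $\eta$ be the largest number in $[0,r^2/(4\epsilon)]$ with $\|\Pi(c-2\eta\hat m)-c\|\le r$.
   - Compute $m'=\sum_t\pi_t\widehat F(x_t)$ with $N$ new oracle calls.
   - Store $(\eta,\pi)$ and set $c\leftarrow\Pi(c-\eta m')$.
   - If the accepted trials have total length at least $4n$, return the mixture of the stored certificates, with weights proportional to their $\eta$.
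3. If the rejections at the current length now outnumber the acceptances at that length, set $N\leftarrow2N$. If this makes $N>n$, abort.

---
**Algorithm 3.** The main algorithm.

The estimate $\mathrm{Est}(\pi,n)$ is $\mathrm{Res}(\pi)$ computed with each $F(x_i)$ replaced by the average of $\lceil n\pi_i\rceil$ new oracle answers.

Query any point to obtain a vector $g$. Let $\pi^{(0)}$ consist of one minimizer of $\langle g,\cdot\rangle$ over $\mathcal X$.

For $j=1,2,\dots$, with $n=2^j$:

1. Set $\hat e=\mathrm{Est}(\pi^{(j-1)},n)$.
2. If $\hat e>0$, run $\mathrm{Search}(\hat e/32,n)$.
3. If a certificate $\pi'$ was returned and $\mathrm{Est}(\pi',n)<\hat e$, set $\pi^{(j)}=\pi'$. Otherwise set $\pi^{(j)}=\pi^{(j-1)}$.

The output for budget $T$ is $\pi^{(J)}$, where $J=\max\{0,\lfloor\log_2(T/82)\rfloor\}$.

---

The run itself does not depend on $T$. To state the guarantee, define for real $n\ge1$
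$$\mathcal E(n)=\inf_{1\le N\le n}\left\{\frac R{\sqrt n}\,\omega\Big(\frac R{N\sqrt n}\Big)+R\sqrt{\frac Nn}\;\kappa\Big(R\sqrt{\frac Nn}\Big)\right\}+\nu(n).\tag{3}$$
The infimum is over real $N$. Longer local runs reduce the first term, but they use larger balls and so meet more rotation.

**Theorem 3.1.** *For every bounded operator $F$ and every $T\ge1$, the output $\pi$ of Algorithm 3 is computed with at most $T$ oracle calls and satisfies*
$$\mathbb E[\mathrm{Res}(\pi)]\le C\,\mathcal E(T).$$
*If $F$ is monotone, the same bound holds for $\mathbb E[\mathrm{Err}(\bar x_\pi)]$.*

*Proof.* **(Sketch; the full proof is in Appendices B–D.)** Consider a $\beta$-Lipschitz operator with curl at most $\delta$, and let $p=2$. Algorithm 1 returns a certificate whose expected error on its own ball is of order
$$\underbrace{\beta r^2/N^2}_{\text{net loss}}+\underbrace{\delta r^2}_{\text{rotation}}+\underbrace{\sigma r/\sqrt N}_{\text{stochastic error}} .$$
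Each accepted trial gains $r^2/4$ in a telescoping sum whose initial value is at most $R^2/2$. Once the gains exceed that value, the local certificates combine into a global one.

The choice $r^2=R^2N/n$ makes the gain per oracle call the same at every length. It also makes the stochastic error the same at every length. So an accepted trial is useful whatever its length, and we never need to learn why a trial was rejected. Step 3 of Algorithm 2 charges rejected trials to accepted ones, and it is unlikely to move past the best length.

As a result, Algorithm 2 misses its target with probability $O(\mathcal E(n)/\epsilon)$. When it misses, Algorithm 3 still has a certificate of estimated error $32\epsilon$. A miss therefore costs $O(\mathcal E(n))$ in expectation. ∎

**Corollary 3.2.** *Suppose that $\|F(x)-F(y)\|\le\beta\|x-y\|+G$ for all $x,y$, and that $F$ has curl at most $\delta\in[0,\infty]$. Then*
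$$\mathbb E[\mathrm{Res}(\pi)]\le O\left(\frac{\beta R^2}{T^2}+\frac{\sqrt{\beta\min\{\beta,\delta\}}\,R^2}{T}+\frac{GR}{\sqrt T}+\frac{\sigma R}{T^{1-1/p}}\right).$$

*Proof.* If $\delta\ge\beta$, take $N=1$ in (3) and use $\kappa\le\omega$. Otherwise, the expression in braces is at most $\frac{R^2}T(\beta/N+\delta N)+GR/\sqrt T$. Take $N=\min\{T,\sqrt{\beta/\delta}\}$. ∎

These results count oracle calls. Between calls, the algorithm minimizes linear and quadratic functions over $\mathcal X$ and its intersections with balls, and it performs a one-dimensional search for $\eta$. The constants are large, and we make no claim about practical performance.

**Comparison with prior work:** The step sizes of Algorithm 1 and the extra proximal term in $z_t$ are those of the adaptive extra-gradient method of Ene and Nguyen [8]. Lemmas B.1 and B.2 are weighted versions of their analysis. Querying at running averages is the acceleration technique of Cutkosky [7] and Kavis et al. [13], who also use gradient differences in their step sizes. Their analyses telescope function values, which do not exist here. Lemma B.3 uses the polygon inequality (2) in their place.

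Step 2 of Algorithm 2 is a form of the hybrid proximal extragradient step [24]. Subproblems on small balls were used for convex minimization in [4]. Setting a target from the current gap goes back to level methods [16].

The rate $\sqrt{\beta\delta}/T$, obtained from a tuned inner and outer loop, appears in Wang and Li [26] for saddle point problems. For strongly monotone operators, Huang and Zhang [10] cover the gradient case and the general case with one scheme, using different parameters for each.

Our contribution is to reach the whole range of rates without tuning, for general operators and under noise. Splitting the budget over all $\log T$ lengths would lose factors of $\log^2T$ and $\log T$ in the first two terms of Corollary 3.2. Algorithm 2 avoids this loss.

### 3.2 Lower bound

**Theorem 3.3.** *Let $0\le\delta\le\beta$, $R>0$ and $T\ge1$. There is a dimension $d$ for which the following holds on the Euclidean ball of diameter $R$. For every randomized algorithm that makes $T$ exact queries and outputs $\bar x\in\mathcal X$, there is a monotone $\beta$-Lipschitz operator with curl at most $\delta$ such that*
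$$\mathbb E[\mathrm{Err}(\bar x)]\ge\Omega\left(\frac{\beta R^2}{T^2}+\frac{\sqrt{\beta\delta}\,R^2}{T}\right).$$

The proof is in Appendix E. For deterministic algorithms, the hard operator can be taken to be the gradient of a convex quadratic plus a skew-symmetric linear map of norm at most $\delta$. So the smaller term $\delta R^2/T$ of [6] depends on having two oracles.

The other two terms of Corollary 3.2 are necessary already when the curl is zero. For $GR/\sqrt T$, use the lower bound for randomized minimization of $\frac G2$-Lipschitz convex functions [19, 27], together with $f(\bar x_\pi)-\min f\le\mathrm{Res}(\pi)$.

For the noise term, the standard example suffices. On an interval, let $F\equiv\pm\frac\sigma2q^{1-1/p}$ with $q=1/(2T)$. Let the oracle return $F/q$ with probability $q$, and $0$ otherwise. With probability at least $\frac12$, every answer is zero and the sign stays hidden. The expected error is then $\Omega(\nu(T))$.

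Thus Corollary 3.2 is tight up to an absolute constant for all values of its parameters. We do not claim that (3) is tight for every pair of moduli.

**Contemporaneous work:** The preprint [9] gives matching bounds for strongly convex-concave problems with nonlinear coupling, and these contain a geometric-mean term of the same kind. The main purpose of Theorem 3.3 is to show that adaptivity has no price. It does so for our error function and for randomized algorithms. Chakraborty et al. [5] give universal stochastic extra-gradient methods for Hölder and more general operators. Their rates correspond to the choice $N=1$ in (3).

### 3.3 Extensions

If $\omega(s)\le Hs^\alpha$, then the choice $N=1$ bounds the infimum in (3) by $2HR^{1+\alpha}/T^{(1+\alpha)/2}$. If $F$ is also the gradient of a convex function, the choice $N=T$ gives $HR^{1+\alpha}/T^{(1+3\alpha)/2}$. So Algorithm 3 attains both the rates of universal extra-gradient methods [5] and those of universal accelerated methods [15, 20]. It also attains the optimal rate of accelerated stochastic approximation [14].

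If $\mathcal X$ is unbounded, run the algorithm on $B(x_0,D)$ with $R=2D$. Theorem 3.1 then bounds the restricted error function of [8], in which $y$ ranges over that set.

## A Appendix outline

| Section | Content |
|---|---|
| **B** | The error of Algorithm 1 on its ball. |
| **C** | The cost and the failure probability of Algorithm 2. |
| **D** | The analysis of Algorithm 3 and the proof of Theorem 3.1. |
| **E** | The proof of Theorem 3.3. |

## B Analysis of Algorithm 1

Fix $c,r,N$, and fix any $\beta,G\ge0$ with $\|F(x)-F(y)\|\le\beta\|x-y\|+G$. Let
$$\xi_t=g_t-F(x_t),\qquad\tilde\xi_t=\tilde g_t-F(\tilde x_t),\qquad d_t=\|u_t-z_{t-1}\|.$$
All iterates lie in $B$, which has diameter at most $2r$. Since $A_t\ge t^3/3$, we have $a_t/A_t\le3/t$ and $\pi_t\le3/N$.

### B.1 Analysis of the stochastic regret

**Lemma B.1.** *For every $t\le N$ and $y\in B$,*
$$\sum_{s=1}^ta_s\langle g_s,u_s-y\rangle\le\underbrace{3r^2\gamma_t}_{\text{loss}}-\underbrace{\frac12\sum_{s=1}^t\gamma_{s-1}d_s^2}_{\text{gain}} .$$

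*Proof.* Write
$$\langle g_s,u_s-y\rangle=\langle g_s,z_s-y\rangle+\langle\tilde g_s,u_s-z_s\rangle+\langle g_s-\tilde g_s,u_s-z_s\rangle .$$
The optimality conditions for $z_s$ and $u_s$ give
$$\begin{aligned}
a_s\langle g_s,z_s-y\rangle&\le\frac{\gamma_{s-1}}2\big(\|z_{s-1}-y\|^2-\|z_{s-1}-z_s\|^2\big)-\frac{\gamma_s}2\|z_s-y\|^2\\
&\quad+\frac{\gamma_s-\gamma_{s-1}}2\big(\|u_s-y\|^2-\|u_s-z_s\|^2\big),\\
a_s\langle\tilde g_s,u_s-z_s\rangle&\le\frac{\gamma_{s-1}}2\big(\|z_{s-1}-z_s\|^2-d_s^2-\|u_s-z_s\|^2\big).
\end{aligned}$$
If $\gamma_s>0$, then Young's inequality and the definition of $\gamma_s$ give
$$a_s\langle g_s-\tilde g_s,u_s-z_s\rangle-\frac{\gamma_s}2\|u_s-z_s\|^2\le\frac{r^2(\gamma_s^2-\gamma_{s-1}^2)}{2\gamma_s}\le r^2(\gamma_s-\gamma_{s-1}).$$
If $\gamma_s=0$, then $g_s=\tilde g_s$, and the first and last expressions are both zero. Adding the three bounds and using $\|u_s-y\|\le2r$, we get
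$$a_s\langle g_s,u_s-y\rangle\le\frac{\gamma_{s-1}}2\|z_{s-1}-y\|^2-\frac{\gamma_s}2\|z_s-y\|^2+3r^2(\gamma_s-\gamma_{s-1})-\frac{\gamma_{s-1}}2d_s^2 .$$
Sum over $s$ and use $\gamma_0=0$. ∎

### B.2 Analysis of the loss

**Lemma B.2.** *Let $Z_t=\big(\sum_{s\le t}a_s^2(G+\|\xi_s\|+\|\tilde\xi_s\|)^2\big)^{1/2}$. Then*
$$3r^2\gamma_t-\frac12\sum_{s=1}^t\gamma_{s-1}d_s^2\le41\beta r^2t+3rZ_t .$$

*Proof.* Let $b=3\beta t$. For $s\le t$ we have $\|x_s-\tilde x_s\|=a_sd_s/A_s$ and $a_s^2/A_s\le3t$. Therefore
$$a_s\|g_s-\tilde g_s\|\le b\,d_s+a_s(G+\|\xi_s\|+\|\tilde\xi_s\|).$$
Let $\tau$ be the largest $s\in\{1,\dots,t\}$ with $\gamma_{s-1}\le b$, and let $S=(\sum_{s=\tau+1}^td_s^2)^{1/2}$. The triangle inequality in $\ell_2$ gives
$$r\gamma_t\le r\gamma_{\tau-1}+b\,d_\tau+bS+Z_t\le3br+bS+Z_t .$$
For $s>\tau$ we have $\gamma_{s-1}>b$, so the gain is at least $bS^2/2$. The left side of the claim is thus at most
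$$9br^2+b\big(3rS-S^2/2\big)+3rZ_t\le\tfrac{27}2br^2+3rZ_t .\qquad∎$$

### B.3 Analysis of the rotation

The regret is measured at the points $u_t$, but the certificate uses the points $x_t$. The next lemma relates the two. Define
$$\mathrm{Reg}_t=\Big[\max_{y\in B}\sum_{s=1}^ta_s\langle F(x_s),u_s-y\rangle\Big]_+ .$$

**Lemma B.3.** *For every $y\in B$,*
$$A_Nh_\pi(y)\le\mathrm{Reg}_N+3\sum_{t=1}^{N-1}\frac{\mathrm{Reg}_t}t+18N^3r\kappa(r).$$

*Proof.* Let $w_s=\langle F(x_s),x_{s-1}-x_s\rangle$ and $P_t=\sum_{s=t+1}^Nw_s$. The definition of $x_s$ gives $a_s(x_s-u_s)=A_{s-1}(x_{s-1}-x_s)$. Hence, for every $t\le N$,
$$\sum_{s=1}^ta_s\langle F(x_s),x_s-u_s\rangle=\sum_{s=1}^tA_{s-1}w_s=\sum_{j=1}^ta_j(P_j-P_t).\tag{4}$$
Taking $t=N$ and using $P_N=0$, we get
$$A_Nh_\pi(y)\le\mathrm{Reg}_N+\sum_{t=1}^{N-1}a_tP_t .\tag{5}$$

To bound $P_t$, fix $1\le j<N$ and consider the closed polygon $x_N,x_{N-1},\dots,x_j,x_N$. We have $\|x_s-x_{s-1}\|\le2ra_s/A_s\le6r/s$. So the path from $x_N$ to $x_j$ has length at most $6rN/j$, and the closing edge is no longer than the path. By (2),
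$$P_j\le\langle F(x_j),x_j-x_N\rangle+12r\kappa(r)N/j .$$
Multiply by $a_j$, sum over $j\le t$, and use (4). For $t<N$ this gives
$$\begin{aligned}
A_tP_t&=\sum_{j=1}^ta_jP_j-\sum_{j=1}^ta_j\langle F(x_j),x_j-u_j\rangle\\
&\le\sum_{j=1}^ta_j\langle F(x_j),u_j-x_N\rangle+12r\kappa(r)Nt^2\le\mathrm{Reg}_t+12r\kappa(r)Nt^2 .
\end{aligned}$$
Thus $a_tP_t\le3\,\mathrm{Reg}_t/t+36r\kappa(r)Nt$. Substitute this into (5). ∎

### B.4 Putting everything together

**Lemma B.4.** *Let $N\le n$, $\rho=R/\sqrt n$ and $r=\rho\sqrt N$. Then*
$$\mathbb E\max_B|\hat h-h_\pi|\le24\,\nu(n),\qquad\mathbb E\Big[\max_B\hat h\Big]_+\le C\big(\rho\,\omega(\rho/N)+r\kappa(r)+\nu(n)\big).$$

*Proof.* Since $p\le2$ and $N\le n$,
$$\sigma rN^{1/p-1}=\sigma Rn^{-1/2}N^{1/p-1/2}\le\nu(n).\tag{6}$$
The first claim follows from (6) and Lemma 2.2, with $D=2r$ and $\Lambda=3N^{1/p-1}$.

For the second claim, Lemmas B.1 and B.2 give
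$$\mathrm{Reg}_t\le41\beta r^2t+3rZ_t+\max_{y\in B}\Big|\sum_{s\le t}a_s\langle\xi_s,u_s-y\rangle\Big| .$$
The point $u_s$ is determined before $g_s$ is drawn, so Lemma 2.2 applies with $\Lambda=t^{2+1/p}$. It bounds $\mathbb EZ_t$ by $Gt^{5/2}+2\sigma t^{2+1/p}$, and the expectation of the last term by $8r\sigma t^{2+1/p}$. Therefore, for $t\le N$,
$$\mathbb E[\mathrm{Reg}_t]/t\le41\beta r^2+3rGN^{3/2}+14r\sigma N^{1+1/p}.$$
Lemma B.3 and $A_N\ge N^3/3$ now give
$$\mathbb E\Big[\max_Bh_\pi\Big]_+\le C\Big(\frac{\beta r^2}{N^2}+\frac{Gr}{\sqrt N}+\sigma rN^{1/p-1}+r\kappa(r)\Big).$$
By (1), we may take $\beta=\omega(s)/s$ and $G=\omega(s)$ with $s=\rho/N$. The first two terms then both equal $\rho\,\omega(\rho/N)$. Combine this with (6) and the first claim. ∎

## C Analysis of Algorithm 2

Fix $\epsilon$ and $n$, and index the trials by $k$. Trial $k$ has center $c_k$, length $N_k$ and radius $r_k$. For its certificate $\pi$, let $h_k=h_\pi$ and $m_k=\sum_t\pi_tF(x_t)$. Then
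$$h_k(y)=h_k(c_k)+\langle m_k,c_k-y\rangle,\qquad\hat h_k(y)=\hat h_k(c_k)+\langle\hat m_k,c_k-y\rangle .$$
For rejected trials, set $\eta_k=0$ and $m'_k=m_k$. In all trials,
$$\eta_k\le\bar\eta_k:=\frac{R^2N_k}{4n\epsilon}.$$

### C.1 Analysis of the search over lengths

**Lemma C.1.** *The accepted trials have total length at most $5n$, and all trials have total length at most $12n$. Algorithm 2 makes at most $29n$ oracle calls, and its certificate has at most $5n$ points.*

*Proof.* Before the last acceptance, the accepted length is below $4n$. Each trial has length at most $n$, which gives the first bound.

At each length, the number of rejections exceeds the number of acceptances by at most one. So the rejected length is at most $5n+(1+2+4+\dots+n)\le7n$.

A trial uses $2N_k$ calls, and an accepted trial uses $N_k$ more. The total is at most $24n+5n$. ∎

**Lemma C.2.** *Algorithm 2 aborts with probability at most $C\mathcal E(n)/\epsilon$.*

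*Proof.* Rounding $N$ down to a power of two at most doubles the first term in (3), and it does not increase the second. So there is a power of two $N^*\le n$ for which the second bound of Lemma B.4 is at most $C\mathcal E(n)$. By Markov's inequality, each trial of length $N^*$ is rejected with conditional probability at most $q=C\mathcal E(n)/\epsilon$.

To abort, the algorithm must move past the length $N^*$. For some $i\ge0$, it must then run $2i+1$ trials of that length and reject $i+1$ of them. If $q\le1/8$, this has probability at most
$$\sum_{i\ge0}\binom{2i+1}{i+1}q^{i+1}\le q\sum_{i\ge0}(4q)^i\le2q .$$
If $q>1/8$, the probability is trivially at most $8q$. ∎

### C.2 Analysis of the accepted trials

**Lemma C.3.** *If trial $k$ is accepted, then $\eta_k>0$, and for every $y\in\mathcal X$,*
$$\begin{aligned}
\eta_k\big(h_k(y)-2\epsilon\big)&\le\frac12\|c_k-y\|^2-\frac12\|c_{k+1}-y\|^2-\underbrace{\frac{r_k^2}4}_{\text{gain}}\\
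&\quad+\underbrace{\eta_k\langle m_k-m'_k,c_k-y\rangle+\eta_k|h_k(c_k)-\hat h_k(c_k)|+\eta_k^2\|m'_k-\hat m_k\|^2}_{\text{stochastic error}} .
\end{aligned}$$

*Proof.* Drop the index $k$ and write $c^+=c_{k+1}$. The point $v=\Pi(c-2\eta\hat m)$ maximizes $\eta\hat h(u)-\frac14\|u-c\|^2$ over $u\in\mathcal X$. It lies in $B(c,r)$, so acceptance gives $\hat h(v)\le\epsilon$.

Since the projection is continuous, $\eta>0$, and either $\eta\epsilon=r^2/4$ or $\|v-c\|=r$. In both cases,
$$\eta\hat h(c^+)-\frac14\|c^+-c\|^2\le\eta\epsilon-\frac14\|v-c\|^2\le2\eta\epsilon-\frac{r^2}4 .\tag{7}$$
Next, we have the identity
$$h(y)=\hat h(c^+)+\big(h(c)-\hat h(c)\big)+\langle m-m',c-y\rangle+\langle m'-\hat m,c-c^+\rangle+\langle m',c^+-y\rangle .$$
Young's inequality and the optimality condition for $c^+$ bound its last two terms:
$$\begin{aligned}
\eta\langle m'-\hat m,c-c^+\rangle&\le\eta^2\|m'-\hat m\|^2+\tfrac14\|c^+-c\|^2,\\
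\eta\langle m',c^+-y\rangle&\le\tfrac12\|c-y\|^2-\tfrac12\|c^+-y\|^2-\tfrac12\|c^+-c\|^2 .
\end{aligned}$$
Multiply the identity by $\eta$, insert these two bounds, and apply (7). ∎

### C.3 Analysis of the expected stochastic error

Define
$$V_1=\sup_{y\in\mathcal X}\Big|\sum_k\eta_k\langle m_k-m'_k,c_k-y\rangle\Big|,\qquad V_2=\sum_k\eta_k|h_k(c_k)-\hat h_k(c_k)|,$$
$$V_3=\Big(\sum_k\eta_k^2\|m'_k-\hat m_k\|^2\Big)^{1/2}.$$
The step $\eta_k$ depends on the noise in the local run. In terms involving that noise, we replace it by $\bar\eta_k$, which is fixed before the trial. The term $V_1$ needs cancellation across trials, and this is why $m'_k$ uses new samples.

**Lemma C.4.** *We have $\mathbb EV_1\le15R^2\nu(n)/\epsilon$, $\ \mathbb EV_2\le72R^2\nu(n)/\epsilon$ and $\ \mathbb EV_3\le36R\,\nu(n)/\epsilon$.*

*Proof.* Let $\lambda=3R^2/(4n\epsilon)$. In every trial, the weights of the certificate satisfy $\bar\eta_k\pi_t\le\lambda$.

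The sum in $V_1$ involves at most $5n$ new samples. The weight $\eta_k\pi_t$ and the point $c_k$ of each sample are determined before it is drawn. Lemma 2.2 with $D=R$ and $\Lambda=\lambda(5n)^{1/p}$ gives the first bound.

For $V_2$, replace $\eta_k$ by $\bar\eta_k$ and apply Lemma B.4 conditionally to each trial. By Lemma C.1, $\sum_k\bar\eta_k\le3R^2/\epsilon$. This gives the second bound.

For $V_3$, the triangle inequality and the comparison of $\ell_2$ with $\ell_p$ give
$$V_3\le\Big(\sum_k\eta_k^p\|m'_k-m_k\|^p\Big)^{1/p}+\Big(\sum_k\bar\eta_k^p\|\hat m_k-m_k\|^p\Big)^{1/p}.$$
By Lemma 2.2, the $k$-th term of either sum has conditional expectation at most $2\sigma^p\lambda^pN_k$. Lemma C.1 and Jensen's inequality give $\mathbb EV_3\le2\sigma\lambda(24n)^{1/p}$, which implies the third bound. ∎

### C.4 Putting everything together

**Lemma C.5.** *With probability at least $1-C\mathcal E(n)/\epsilon$, Algorithm 2 returns a certificate $\pi$ with $\mathrm{Res}(\pi)\le2\epsilon$.*

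*Proof.* Apply Lemma C.2, and apply Markov's inequality to the bounds of Lemma C.4. With the stated probability, the algorithm does not abort and
$$V_1\le R^2/8,\qquad V_2\le R^2/8,\qquad V_3\le R/2 .$$
The accepted trials then have total length at least $4n$, so their gains $r_k^2/4$ sum to at least $R^2$. Rejected trials do not move the center. Summing Lemma C.3 gives, for every $y\in\mathcal X$,
$$\sum_k\eta_k\big(h_k(y)-2\epsilon\big)\le\frac{R^2}2-R^2+V_1+V_2+V_3^2\le0 .$$
The claim follows because $h_\pi=\sum_k\eta_kh_k/\sum_k\eta_k$. ∎

## D Analysis of Algorithm 3

We first show that $\mathcal E$ cannot decrease too quickly.

**Lemma D.1.** *If $1\le n'\le n\le2n'$, then $\mathcal E(n')\le9\,\mathcal E(n)$.*

*Proof.* Let $t=n/n'$, $\rho=R/\sqrt n$ and $\rho'=\sqrt t\,\rho$. Given $N\in[1,n]$, let $N'=\max\{1,N/t\}\in[1,n']$. Then $\rho'/N'\le t^{3/2}\rho/N\le3\rho/N$, so
$$\rho'\omega(\rho'/N')\le3\sqrt2\,\rho\,\omega(\rho/N).$$
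If $N'=N/t$, the second term in (3) is unchanged. Otherwise $N'=1$, and $\kappa\le\omega$ shows that the second term is at most the first. Finally, $6\sqrt2<9$ and $\nu(n')\le2\nu(n)$. ∎

**Lemma D.2.** *Let $e_j=\mathbb E[\mathrm{Res}(\pi^{(j)})]$. There is an absolute constant $C_0\ge1$ such that*
$$e_0\le\mathcal E(1),\qquad e_j\le\frac{e_{j-1}}{16}+C_0\,\mathcal E(2^j)\quad\text{for }j\ge1 .$$

*Proof.* The single point $x$ of $\pi^{(0)}$ minimizes $\langle g,\cdot\rangle$. So $\langle F(x),x-y\rangle\le\langle F(x)-g,x-y\rangle$ for all $y\in\mathcal X$. Hence $e_0\le R\,\omega(R)+\sigma R\le\mathcal E(1)$.

Now consider stage $j$, with $n=2^j$. Let $\Delta$ and $\Delta'$ be the absolute errors of the two estimates, with $\Delta'=0$ if the second is not computed. Within an estimate, the sample weights are at most $1/n$ and sum to one. Lemma 2.2 with $\Lambda=n^{1/p-1}$ gives $\mathbb E\Delta\le4\nu(n)$ and $\mathbb E\Delta'\le4\nu(n)$.

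Let $\hat e_{\min}$ be the smallest estimate computed in the stage. It is the estimate of $\pi^{(j)}$, so
$$\mathrm{Res}(\pi^{(j)})\le\hat e_{\min}+\Delta+\Delta' .$$
Let $M$ be the event that $\hat e>0$ and Algorithm 2 does not return a certificate with $\mathrm{Res}\le\hat e/16$. We always have $\hat e_{\min}\le\hat e$. Outside $M$ we have $\hat e_{\min}\le\hat e/16+\Delta'$. Therefore
$$\mathrm{Res}(\pi^{(j)})\le\frac{\hat e}{16}+\hat e\,\mathbf 1_M+\Delta+2\Delta' .$$
Condition on the history up to the computation of $\hat e$. If $\hat e>0$, Lemma C.5 bounds the probability of $M$ by $32C\mathcal E(n)/\hat e$. Thus $\mathbb E[\hat e\,\mathbf 1_M]\le32C\mathcal E(n)$. The claim follows from $\mathbb E\hat e\le e_{j-1}+4\nu(n)$ and $\nu(n)\le\mathcal E(n)$. ∎

*Proof of Theorem 3.1.* By Lemmas D.1 and D.2 and induction, $e_j\le3C_0\,\mathcal E(2^j)$ for all $j$. The inductive step holds because $\frac{27}{16}C_0+C_0\le3C_0$.

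By Lemma C.1, each estimate in a stage uses at most $6n$ calls, so the stage uses at most $41n$. If $J\ge1$, then $\pi^{(J)}$ is available after at most $1+41(2^{J+1}-2)\le82\cdot2^J\le T$ calls. If $J=0$, one call suffices.

Finally, $2^J\le T\le2^8\cdot2^J$. Eight applications of Lemma D.1 give $\mathcal E(2^J)\le9^8\mathcal E(T)$. ∎

## E Analysis of the lower bound

We add a long shift to Nesterov's tridiagonal example [21]. We then hide the coordinates by a random rotation, as in [3, 27]. The notation of this section is separate from that of the upper bound.

### E.1 The affine instances

Let $k=6T$ and $n=2k+1$. Extend vectors in $\mathbb R^n$ by zeros to all integer indices, and set $e_i=0$ for $i\le0$. Let $P_j$ be the projection onto the first $j$ coordinates. For an integer $1\le N\le T$ and $\alpha\in\{0,N^{-2}\}$, define the $n\times n$ matrix $J$ by
$$(Jx)_i=2x_i-x_{i-1}-x_{i+1}+\alpha(x_{i+N}-x_i).$$
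Then $\|J\|\le6$ and $\frac12\|J-J^\top\|\le\alpha$. Moreover,
$$\langle Jx,x\rangle=\sum_{i\in\mathbb Z}(x_{i+1}-x_i)^2-\frac\alpha2\sum_{i\in\mathbb Z}(x_{i+N}-x_i)^2\ge0,\tag{8}$$
since the second sum is at most $N^2$ times the first by Cauchy–Schwarz. If $x=P_jx$, then $Jx$ is supported on the first $j+1$ coordinates.

**Lemma E.1.** *There are $b,w\in\mathbb R^n$, with $b=P_{5T}b$ and $\|w\|\le\sqrt n$, such that the following holds. For every $x$ with $x=P_kx$, the point $y=x/2+w$ satisfies*
$$\langle Jy-b,x-y\rangle\ge\Gamma,\qquad\text{where }\ \Gamma=\begin{cases}1/(2N)&\text{if }\alpha=N^{-2},\\1/(56T)&\text{if }\alpha=0.\end{cases}$$

*Proof.* Expanding the inner product gives
$$\langle Jy-b,x-y\rangle=\tfrac14\langle Jx,x\rangle+\tfrac12\big\langle(J-J^\top)w-b,\,x\big\rangle+\langle b,w\rangle-\langle Jw,w\rangle .\tag{9}$$

Suppose first that $\alpha=N^{-2}$. For $1\le i\le n$, let
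$$w_i=\min\Big\{1,\frac i{4N},\frac{n+1-i}{4N}\Big\}.$$
Then $w_i=1$ for $4N\le i\le8T$. So $((J-J^\top)w)_i=\alpha(w_{i+N}-w_{i-N})$ vanishes for $5N<i\le k$. With $b=P_{5N}(J-J^\top)w$, the second term of (9) is zero. The first is non-negative by (8). By telescoping,
$$\langle b,w\rangle=\alpha\sum_{i=1}^{5N}(w_iw_{i+N}-w_{i-N}w_i)=\alpha\sum_{i=4N+1}^{5N}w_iw_{i+N}=\frac1N .$$
By (8), $\langle Jw,w\rangle\le\sum_i(w_{i+1}-w_i)^2=1/(2N)$. This proves the first case.

Suppose now that $\alpha=0$. Let $b=e_1$ and $w_i=\frac12(1-\frac i{n+1})$ for $1\le i\le n$. Then $Jw=e_1/2$, so the last two terms of (9) sum to $\frac n{4(n+1)}$. Since $x_0=x_{k+1}=0$, we have $\langle Jx,x\rangle\ge(1+1/k)x_1^2$. So the first two terms sum to at least $-\frac k{4(k+1)}$. The total is at least $\frac1{8(k+1)}\ge\frac1{56T}$. ∎

### E.2 Hiding small coordinates

A random query has a small but non-zero component along every hidden direction, and an affine operator would reveal those components. We remove this leak while nearly preserving the Jacobian bounds. Let $J_j=P_jJP_j$ for $0\le j\le n$.

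**Lemma E.2.** *For every $\epsilon>0$, there are $\tau\in(0,\epsilon]$ and a continuously differentiable map $\widetilde F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

1. *$\|\widetilde F(x)-(Jx-b)\|\le\epsilon$ for all $x$.*
2. *At every point, the Jacobian of $\widetilde F$ is within $\epsilon$ of a convex combination of $J_0,\dots,J_n$. If $\alpha=0$, the Jacobian is symmetric.*
3. *If $5T\le j<n$ and $|x_i|\le\tau$ for all $i>j$, then $\widetilde F(x)=P_{j+1}\widetilde F(P_{j+1}x)$.*

*Proof.* Let $q_l(x)=x_l^2-x_lx_{l-1}$ and $v_l(x)=\alpha x_l(e_{l-N}-e_l)$. Then $(J_l-J_{l-1})x=\nabla q_l(x)+v_l(x)$.

Fix a smooth non-decreasing function $\psi$ that equals $0$ on $[-\infty,0]$ and $1$ on $[1,\infty)$. For $\theta\in(0,1)$, define
$$s_l(x)=\Big(\sum_{i\ge l-1}(|x_i|-1)_+^3\Big)^{1/3},\qquad\chi_l=\psi(\theta\ln s_l),\qquad L=\sum_{l=1}^n\big(\nabla(\chi_lq_l)+\chi_lv_l\big).$$
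Each $\chi_l$ is twice continuously differentiable. Its derivatives vanish unless $1\le s_l\le e^{1/\theta}$. In that range $|x_{l-1}|,|x_l|\le2s_l$. Since $\|\nabla(s_l^3)\|\le3s_l^2$ and $\|\nabla^2(s_l^3)\|\le6s_l$, we also have
$$\|\nabla\chi_l\|\le C\theta/s_l,\qquad\|\nabla^2\chi_l\|\le C\theta/s_l^2 .$$
So every term of the Jacobian of $L$ that contains a derivative of some $\chi_l$ has norm at most $C\theta$. The Jacobian is therefore within $Cn\theta$ of $\sum_l\chi_l(J_l-J_{l-1})$. This matrix is a convex combination of $J_0,\dots,J_n$, because $1\ge\chi_1\ge\dots\ge\chi_n\ge0$ and $J_0=0$. If $\alpha=0$, then $L$ is a gradient.

The $l$-th summand of $L$ equals $\nabla q_l+v_l$ unless $s_l\le e^{1/\theta}$. In that case both have norm at most $Ce^{1/\theta}$. Hence $\|L(x)-Jx\|\le Cne^{1/\theta}$.

Suppose that $|x_i|\le1$ for all $i>j$. For $l\ge j+2$, the function $\chi_l$ vanishes near $x$. For $l\le j+1$, the values $\chi_l(x)$ and $\nabla\chi_l(x)$ depend only on $P_jx$, and the gradient is supported on the first $j$ coordinates. The same statements hold at the point $P_{j+1}x$. Hence $L(x)=P_{j+1}L(P_{j+1}x)$.

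Set $\widetilde F(x)=\tau L(x/\tau)-b$. Choose $\theta$ small enough for the second property, and then $\tau$ small enough for the first. ∎

### E.3 Putting everything together

*Proof of Theorem 3.3.* We may assume that $\beta>0$. If $\delta\ge\beta/T^2$, take $N=\lceil\sqrt{\beta/\delta}\,\rceil\le T$ and $\alpha=N^{-2}$. Otherwise take $N=1$ and $\alpha=0$.

We first work on the ball of radius $2\sqrt n$ around the origin in $\mathbb R^d$. Let $U$ be a uniformly random $d\times n$ matrix with orthonormal columns $U_1,\dots,U_n$. Define
$$F_U(x)=U\widetilde F(U^\top x)+\epsilon x .$$
Each $J_j$ has a positive semidefinite symmetric part, norm at most $6$, and a skew part of norm at most $\alpha$. For small $\epsilon$, Lemmas E.2 and 2.1 therefore show that $F_U$ is monotone and $7$-Lipschitz, with curl at most $2\alpha$.

Fix the random seed of the algorithm. Denote its queries by $x^{(1)},\dots,x^{(T)}$ and its output by $x^{(T+1)}$. Let $j_t=5T+t-1$. Consider the modified oracle that answers the $t$-th query with
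$$UP_{j_t+1}\widetilde F\big(P_{j_t+1}U^\top x^{(t)}\big)+\epsilon x^{(t)} .$$
Against this oracle, $x^{(t)}$ is a function of $U_1,\dots,U_{j_t}$. Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. So $\mathbb E\langle U_i,x^{(t)}\rangle^2\le4n/(d-n)$ for $i>j_t$. For large $d$, Markov's inequality and a union bound show that, with probability at least $\frac12$,
$$|\langle U_i,x^{(t)}\rangle|\le\tau\qquad\text{for all }t\le T+1\text{ and }i>j_t .$$
On this event, the third property of Lemma E.2 shows that the modified answers equal the true ones. The two runs then coincide.

Let $x$ be the output on this event. Since $j_{T+1}=k$, the coordinates of $U^\top x$ beyond $k$ are at most $\epsilon$ in absolute value. The point $y=x/2+Uw$ lies in the ball. Apply Lemma E.1 to $P_kU^\top x$, and use the first property of Lemma E.2. This gives
$$\mathrm{Err}(x)\ge\langle F_U(y),x-y\rangle\ge\Gamma-C_T\,\epsilon,$$
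where $C_T$ depends only on $T$. Choose $\epsilon\le\Gamma/(2C_T)$. Since $\mathrm{Err}$ is non-negative on $\mathcal X$, its expectation over $U$ and the seed is at least $\Gamma/4$. Some fixed $U$ therefore gives expected error at least $\Gamma/4$.

Finally, let $s=R/(4\sqrt n)$ and replace $F_U(x)$ by $\frac{\beta s}7F_U(x/s)$. The domain now has diameter $R$. The operator is $\beta$-Lipschitz, and its curl is at most $2\alpha\beta/7\le\delta$. The error is multiplied by $\beta s^2/7=\Omega(\beta R^2/T)$.

If $\delta\ge\beta/T^2$, then $N\le2\sqrt{\beta/\delta}$, and the error is $\Omega(\sqrt{\beta\delta}\,R^2/T)$. Otherwise it is $\Omega(\beta R^2/T^2)$. In each case this is the larger of the two terms in the theorem. ∎

For a deterministic algorithm, Lemma E.2 is not needed. Use the affine operator $U(JU^\top x-b)$, and fix the first $5T$ columns of $U$ in advance. After the $t$-th query, choose $U_{j_t+1}$ orthogonal to the earlier columns and to all queries so far. At the end, choose the remaining columns orthogonal to the earlier columns, the queries and the output. The answers are consistent with the final $U$, and Lemma E.1 applies directly. This proves the statement about affine operators in Section 3.2.
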